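# How Much Can Conflict Resolution Help Downstream ML Models? Minimax Bounds for Functional Dependencies under Semi-Random Cell Errors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper bounds how much accuracy conflict resolution can recover. We assume that clean tuples satisfy functional dependencies (FDs) whose lookup tables are unknown. Random cells are handed to an adversary, according to a known law and at rate at most $\eta<1/2$ per attribute.

We define a max-flow quantity $\kappa(\tau)$ on the schema, where $\tau$ bounds the error of the best model. If the label is error-free and in no FD, no learner can guarantee excess error below $\kappa(\tau)/8$, even with master data. Conversely, let $\kappa^+$ be the same quantity at doubled noise. Without master data, one linear program yields a weighted table on which every model class attains excess error $12\kappa^+(\tau)/(1-2\eta)+o(1)$, provided that $\kappa^+(\tau)<(1-2\eta)\tau/4$. The program has polynomial size for a fixed schema, and needs enough rows for clean tuples to repeat. The doubling cannot be reduced if a small fraction of rows may be arbitrary.

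For a fixed schema, a label as above and independent errors at a small rate $\eta$, the bounds match. The optimal excess error is $\Theta(\eta^d)$ for separable tasks and $\Theta(\eta^{\lceil d/2\rceil})$ in general, where $d$ is a distance computed from the FDs. In contrast, minimum repairs can lose $\Omega(\eta)$ however large $d$ is.

## 1 INTRODUCTION

Conflict resolution (CR) corrects values that violate integrity constraints. The evidence on whether it benefits machine learning (ML) is mixed. CleanML [2] found that it usually matters little. Fan et al. [1] found that it matters a great deal when errors hit certain attributes or minority groups, and that repairing everything can be worse than repairing selectively. They therefore tailor the cleaning to each model, and they show that choosing what to clean is NP-hard for general models and cleaners.

These studies take the CR method as given. In particular, the guarantee in [1] assumes a method that fixes an error correctly with probability above one half. This leaves open what the constraints make possible in the first place.

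**Example 1:** Consider a table with FDs zip → city and city → state, and a model that reads the state. Suppose that 1% of the New York rows wrongly carry the zip code of a small town in Vermont. These rows may outnumber the genuine rows of that town. A majority vote then moves the town to New York, although the state column had no errors. Yet a row with a Vermont zip code might also be a Vermont row with a wrong city and state. No directory of zip codes is available, so the cleaner must learn one from the dirty rows. □

Three questions arise. How much accuracy can the best CR method recover? How much of this depends on master data, i.e., a trusted list of valid tuples [5]? Must the cleaning be tailored to the model?

**Contributions & Organization.** We answer these questions for arbitrary FDs, in the worst case over clean distributions. We assume that error positions are random, with a known law and rates below $1/2$, and that error values are adversarial.

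*(1) A lower bound (Section 2).* We define the *ambiguity* $\kappa$ of a set of FDs. For an error-free label outside the FDs, it bounds from below the excess error of every learner, even one with master data and unlimited rows.

*(2) A framework (Section 3).* Our main result is that master data can be replaced by a linear program, at the cost of evaluating $\kappa$ at doubled noise. The accuracy bound loses only a further factor $O(1/(1-2\eta))$, independent of the schema, so it also applies when nearly every row is dirty. The program does not see the model, and one output serves all models. It runs in polynomial time for a fixed schema, and its sample size grows with the number of distinct clean tuples.

*(3) Tables without repeated tuples (Section 4).* For a given model class over finite domains, the same accuracy is attainable from a number of rows nearly linear in the size of the lookup tables and the VC dimension. This estimator is not efficient.

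*(4) The price of master data (Section 5).* If a small fraction of rows may be arbitrary, the factor two in the noise rate is optimal.

*(5) When CR helps (Section 6).* For a fixed schema, small independent noise and a label as in (1), we determine the optimal error up to constant factors. We also show that minimum repairs can be worse than no cleaning.

Section 7 reviews related work and Section 8 lists open problems. Full proofs are in the appendices.

## 2 THE AMBIGUITY OF DEPENDENCIES

This section sets up the problem and shows what no method can achieve.

**Preliminaries.** We use the following notions.

*Clean data.* Let $R$ be a schema with $m$ attributes and $\Sigma$ a set of FDs. Domains are countably infinite unless stated otherwise. We write $\mathrm{cl}(X)$ for the closure of $X\subseteq R$ under $\Sigma$, and $\mathrm{diff}(t,t')$ for the set of attributes on which two tuples differ. A distribution $P$ on tuples is *consistent* if its support is finite and satisfies $\Sigma$. *Master data* for $P$ is a finite relation that satisfies $\Sigma$ and contains this support.

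*Errors.* Let $\mu$ be a distribution on subsets of $R$ with
$$\eta=\max_{A\in R}\Pr_{E\sim\mu}[A\in E]<1/2 .$$
Pairs $(t_i,E_i)$, $i\le n$, are drawn independently from $P\otimes\mu$. An adversary sees all of them and outputs the dirty table $\mathcal D=(q_1,\dots,q_n)$. It must keep $\mathrm{diff}(t_i,q_i)\subseteq E_i$, except on at most $\xi n$ rows, called *outliers*. The cleaner knows $\Sigma$, $\mu$ and $\mathcal D$.

Errors may be correlated across attributes and may occur on both sides of an FD. The adversary may leave exposed cells unchanged, so it can concentrate on chosen groups. For the same reason, upper bounds on the rates suffice when errors are independent.

*Models.* A model reads a set $F\subseteq R$ of attributes, which includes the label $L$. We identify the model with its *loss* $\ell$, a function of $t[F]$ with values in $[0,1]$. Its *risk* on clean data is $P\ell=\mathbb E_{t\sim P}\,\ell(t)$. Its *excess risk* over a class $\mathcal H$ is $P\ell-\min_{\ell'\in\mathcal H}P\ell'$. We assume that minima over classes are attained.

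**Ambiguity.** A set $E\subseteq R$ is *critical* for $F$ if $F\not\subseteq\mathrm{cl}(R\setminus E)$. The upper bounds use $\Sigma$ only through the following fact:

$(\ast)$ If $\{t,t'\}\models\Sigma$ and $t[F]\ne t'[F]$, then every superset of $\mathrm{diff}(t,t')$ is critical.

A *$\tau$-flow* is a function $\varphi(X,Y)\ge0$ on pairs of attribute sets. It vanishes unless $X\cup Y$ is critical, and it satisfies
$$\sum_Y\varphi(X,Y)\le\tau\mu(X),\qquad \sum_X\varphi(X,Y)\le\mu(Y).$$
The *ambiguity* $\kappa(\tau)$ is the largest total mass of a $\tau$-flow. It measures how much of a group of mass $\tau$, with errors at $X$, can be confused with the rest of the data, with errors at $Y$. It depends only on $\Sigma$, $F$ and $\mu$.

Clearly $\kappa$ is nondecreasing and $\kappa(\tau)\le\tau$. Scaling a flow shows that $\kappa(\tau)/\tau$ is nonincreasing. Hence $\kappa(\tau+\varepsilon)\le\kappa(\tau)+\varepsilon$.

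Let $\mu^+$ be the law of the union of two independent draws from $\mu$, and let $\kappa^+$ be the ambiguity under $\mu^+$. We call $\mu^+$ the *doubled noise*: independent rates $\eta_A$ become $2\eta_A-\eta_A^2$.

**Theorem 1:** *Suppose that the label is binary, error-free and in no FD. For all $\Sigma$, $F$, $\mu$ and $\tau\in(0,1/2]$, there are two consistent distributions with common master data and Bayes error at most $\tau$ with the following property. For every $n$, and with $\xi=0$, every learner can be forced to exceed the Bayes error by $\kappa(\tau)/8$ in expectation on one of them.* □

**Proof sketch:** We index tuples by a hypercube with one direction per critical set. A flow tells two adversaries how to move even and odd vertices to the same hybrid tuples. This hides which label is the more frequent on odd vertices (Appendix A). □

## 3 A PAIRWISE REPAIR FRAMEWORK

This section gives a cleaner that approaches Theorem 1 without master data.

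**Naive approach.** A minimum repair limits the total number of changes. Nothing prevents it from placing all of them in one minority group (see Theorem 7).

**Our approach.** We require the changes to look like noise *as seen from every repaired tuple*. We also relax consistency: each row receives a random repair, and only pairs of rows need to be reconcilable. Both requirements are linear.

### 3.1 Explanations and Their Agreement

Let $Q$ be a distribution on dirty tuples. An *explanation* of $Q$ is a finitely supported law $J$ of a triple $(t,E,q)$ such that $q\sim Q$, $E\sim\mu$, and $E$ is independent of $t$. The law of $t$ is its *clean marginal*. Its *defect* is $\Pr[\mathrm{diff}(t,q)\not\subseteq E]$.

An explanation is *pairwise consistent* if for all $q,q'$ in the support of $Q$, the laws of $t$ given $q$ and given $q'$ have a coupling $(t,t')$ with $\{t,t'\}\models\Sigma$ almost surely. This holds whenever the clean marginal is consistent.

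The next theorem is the core of the paper. It compares two such explanations, which need not share any lookup table.

**Theorem 2:** *Let $J$ and $J'$ be pairwise consistent explanations of $Q$, with clean marginals $P,P'$ and defects $\zeta,\zeta'$. Draw $q\sim Q$. Given $q$, draw $(t,E)$ from $J$ and $(s,G)$ from $J'$ independently. Then for every $F$ and every loss $\ell$ on $F$,*
$$P'\ell-P\ell\ \le\ \mathbb E\big[\ell(s)\,\mathbf 1\{t[F]\ne s[F]\}\big]\ \le\ \frac{2\kappa^+(P'\ell)+3(\zeta+\zeta')}{1-2\eta}.$$
*If $P$ and $P'$ have common master data, the last expression can be replaced by $\kappa(P'\ell)+\zeta+\zeta'$.* □

**Proof sketch:** Corrupt $t$ a second time and repair the result. If the two repairs differ on $F$, then four error sets together are critical. These sets split into two pairs, each with independent members, which gives a flow for $\mu^+$. Thus $s[F]$ is nearly independent of $E$ given $t$, and likewise $t[F]$ is nearly independent of $G$ given $s$. An attribute of $F$ on which $t$ and $s$ differ would then lie in $E\cup G$ with probability about $2\eta$ at most. But it must lie there, up to the defects (Appendix B). □

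### 3.2 Algorithm and Property

Algorithm PairCR (Figure 1) computes a pairwise consistent explanation of least defect. Downstream models are trained by minimizing their risk on its weighted output.

> *Input:* A dirty table $\mathcal D$, FDs $\Sigma$ and the law $\mu$.
> *Output:* A weighted table $\hat P$.
>
> 1. Let $\hat Q$ be the empirical distribution of $\mathcal D$. Let $V$ be the product of the active domains of $\mathcal D$, or the master data if available.
> 2. For $s\in V$, $G\subseteq R$ and $q\in\mathcal D$, create nonnegative variables $\hat P(s)$ and $\hat J(s,G,q)$. For $q,q'\in\mathcal D$ and $s,s'\in V$ with $\{s,s'\}\models\Sigma$, create a nonnegative variable $\Gamma_{qq'}(s,s')$.
> 3. Require $\sum_{s,G}\hat J(s,G,q)=\hat Q(q)$ and $\sum_q\hat J(s,G,q)=\hat P(s)\mu(G)$.
> 4. Put $\pi_q(s)=\sum_G\hat J(s,G,q)/\hat Q(q)$. Require $\Gamma_{qq'}$ to have marginals $\pi_q$ and $\pi_{q'}$.
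> 5. Minimize the sum of $\hat J(s,G,q)$ over triples with $\mathrm{diff}(s,q)\not\subseteq G$. Return $\hat P$.

**Figure 1: Algorithm PairCR**

**Theorem 3:** *Let $P$ be consistent, with at most $N$ tuples in its support, and let $n\ge(2^mN+\ln(1/\delta))/\varepsilon^2$. For each $F$ put*
$$b(x)=\frac{2\kappa^+(x)+12(\xi+\varepsilon)}{1-2\eta}.$$
*With probability at least $1-\delta$, the following hold simultaneously for all $F$.*

*(a) Every loss $\ell$ on $F$ satisfies $|\hat P\ell-P\ell|\le b(\max\{P\ell,\hat P\ell\})$.*

*(b) In every class of losses on $F$, a minimizer of the risk under $\hat P$ has excess risk at most $2b(1)$. Its excess risk is at most $6b(\tau)$ if the best risk in the class is at most $\tau$ and $b(\tau)\le\tau/2$.*

*(c) If each row $q_i$ is replaced by a draw from $\pi_{q_i}$, the expected fraction of rows that differ from $t_i$ on $F$ is at most $b(1)+\varepsilon$.*

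*Given master data, the same holds with $b(x)=\kappa(x)+2(\xi+\varepsilon)$.* □

**Proof sketch:** The true history of the table gives an explanation of small defect, so the optimum has small defect too. We apply Theorem 2 to the two in both orders (Appendix C). □

Take $\xi=0$ and $n\to\infty$. If $\kappa^+(\tau)<(1-2\eta)\tau/4$, part (b) gives excess risk $12\kappa^+(\tau)/(1-2\eta)+o(1)$. This is within a factor $96/(1-2\eta)$ of the lower bound of Theorem 1 under doubled noise. That bound, whose proof does not use $\eta<1/2$, applies even to learners that have master data and tailor their cleaning to the model.

**Complexity.** Without master data, $|V|\le n^m$. The program thus has $O(2^mn^{m+1}+n^{2m+2})$ variables, and is solved in polynomial time for a fixed schema and rational $\mu$. It needs none of $F$, $\tau$, $N$, $\xi$ and $\varepsilon$.

## 4 CLEANING WITHOUT REPEATED TUPLES

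Theorem 3 needs whole tuples to recur. This section shows that, statistically, only the entries of the lookup tables have to recur.

**Theorem 4:** *Assume finite domains. Let $\mathcal H$ be a finite class of losses on $F$. Let $\mathcal C$ be a known family of relations satisfying $\Sigma$, one of which contains the support of $P$. Suppose that*
$$n\ \ge\ \frac{1}{2\varepsilon^2}\ln\frac{2\,|\mathcal H|\,|\mathcal C|^2\lceil1/\varepsilon\rceil^2}{\delta}.$$
*Then some estimator, not necessarily efficient, returns a consistent $\hat P$ that satisfies (a) and (b) of Theorem 3 for $\mathcal H$ with probability at least $1-\delta$.* □

**Proof sketch:** For a fixed relation and risk level, the possible dirty distributions form a convex set. By Theorem 2, sets with very different risks are far apart, so a single test separates them. We fit all these tests at once (Appendix D). □

**Analyses.** Suppose that each domain has at most $M\ge2$ values, and that the projections of the support of $P$ onto the FDs have at most $K$ entries in total. Each conflict-free list of at most $K$ entries defines a relation satisfying $\Sigma$, namely the set of tuples all of whose projections are listed. So we may take $|\mathcal C|\le(|\Sigma|M^m+1)^K$. For binary classifiers of VC dimension $v$, Sauer's lemma gives $|\mathcal H|\le(M^m+1)^v$. Hence $\tilde O(m(K+v)/\varepsilon^2)$ rows suffice, even if no two clean rows are equal.

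## 5 THE PRICE OF MISSING MASTER DATA

The doubling in Theorem 3 comes from corrupting a tuple twice in the proof. This section shows that no method can avoid it.

**Theorem 5:** *For every $c\in[1,2)$ and $\delta\in(0,1/4)$, there are a schema, FDs and a rate $\eta<\delta$ with the following properties, where $F=R$ and all attributes but the label have independent errors.*

*(a) At rate $c\eta$, the ambiguity satisfies $\kappa(1)\le\delta$.*

*(b) At rate $\eta$ and with $\xi=\delta$, every learner without master data can be forced to have expected error at least $1/2-o(1)$, as $n\to\infty$, on one of two consistent distributions with Bayes error $0$.* □

**Proof sketch:** We use a hypercube whose directions are the blocks of a Steiner system. Valid tuples with the same label differ on at least two blocks. An adversary that rewrites half a block hides which side of the hypercube is valid (Appendix E). □

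On these instances, Theorem 3 with master data gives error $O(\delta)$ at rate $c\eta$. Without master data, nothing can be learned at the smaller rate $\eta$. The construction uses outliers, and we do not claim that the factor two is optimal when $\xi=0$.

## 6 WHEN CR HELPS

This section evaluates the bounds for small noise.

**Problem.** Fix $R$, $\Sigma$, $F$ and a set $R_0$ of noisy attributes, each exposed independently with probability $\eta$. Let $\xi=0$, and let the label be binary, outside $R_0$ and in no FD. The *distance* $d$ is the size of a smallest critical subset of $R_0$. We assume that one exists; otherwise $\kappa^+=0$ and the excess risk of PairCR tends to zero.

Let $e(\tau)$ be the least expected excess risk that a learner can guarantee, over all classes and consistent $P$ whose best risk is at most $\tau$. Here $n\to\infty$ for each fixed $P$.

**Theorem 6:** *For $\tau\in[0,1/2]$ and $\eta\le\eta_0(m)$, with constants that depend only on $m$,*
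$$e(\tau)=\Theta\Big(\eta^d+\max_{1\le j\le d}\min\{\tau\eta^j,\ \eta^{d-j}\}\Big).$$
*PairCR attains this rate, and master data does not improve it. Risk minimization on the uncleaned table has worst-case excess risk $\Theta(\eta)$ for every such $\tau$.* □

**Proof sketch:** A flow can only use pairs with $|X|+|Y|\ge d$, and splitting a smallest critical set supplies such pairs. A three-tuple example gives the term $\eta^d$ (Appendix F). □

Thus CR improves the order of the worst-case error on separable tasks exactly when $d\ge2$, and on tasks of constant error exactly when $d\ge3$.

**Example 2:** Let zip, city and state all be noisy in Example 1. The worst-case excess risks have the following orders.

| Model reads | $d$ | No cleaning | Optimal, $\tau=0$ | Optimal, $\tau=1/2$ |
|---|---|---|---|---|
| zip | 1 | $\eta$ | $\eta$ | $\eta$ |
| city | 2 | $\eta$ | $\eta^2$ | $\eta$ |
| state | 3 | $\eta$ | $\eta^3$ | $\eta^2$ |

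The same FDs give at most a constant-factor gain for one model and a large gain for another. This is compatible with both [2] and [1]. □

**Minimum repairs.** A *minimum update repair* changes the fewest cells so as to satisfy $\Sigma$. A *minimum subset repair* deletes the fewest rows [6, 7]. Neither attains these rates in general.

**Theorem 7:** *For $d\ge3$, let $\Sigma=\{A_i\to A_d: i<d\}$, $F=\{A_d,L\}$, $R_0=\{A_1,\dots,A_d\}$ and $\eta\le1/(8d)$. The distance is $d$. There are two consistent distributions with Bayes error $0$, and an adversary that never alters $F$, with the following property. Every learner that sees only a minimum update repair, or only a minimum subset repair, has expected error at least $\eta/16-o(1)$ on one of them.* □

**Proof sketch:** Errors in majority rows conflict with two minority groups. The cheapest way to remove the conflicts erases the $A_d$-values of both groups (Appendix G). □

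On these instances, training without cleaning has error $o(1)$ and PairCR has error $O(\eta^d)+o(1)$.

## 7 RELATED WORK

**Data cleaning for ML.** ActiveClean [3] interleaves training with trusted corrections. CleanML [2] and Fan et al. [1] measure the effects of existing cleaners. Guha et al. [4] observe that automated cleaning can hurt fairness. Our questions come from [1], as does the emphasis on particular attributes and minority groups.

**Repairs and recovery.** Earlier guarantees are of two kinds.

*Combinatorial.* The complexity of minimum repairs is studied in [6, 7], and fixes certified by master data in [5]. Wan and Han [10] bound the value of an error detector over all compatible clean tables, for one FD with an error-free left-hand side.

*Statistical.* De Sa et al. [8] model dirty data by a noisy channel, and study most likely clean databases and parameter learning. Heidari et al. [9] bound the Hamming error of recovering labels on a known graph under uniform noise. Closest to our work, Liu et al. [11] estimate the mean of a Gaussian on a subspace under a budget of corrupted coordinates. Their error is governed by a minimum distance of the subspace, which is the linear analogue of $d$. Their algorithms treat an unknown subspace for missing entries, and a known one for replaced entries.

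Our setting departs from these in three ways. (1) The FDs and the clean distribution are arbitrary, and the lookup tables are unknown. (2) Wrong values are adversarial and may occur on either side of an FD. (3) The guarantee concerns the risk of all downstream models, and comes with lower bounds.

**Noise models and techniques.** Attribute noise was introduced in [12], and unknown rates can preclude learning [13]. Our error model is a cell-level version of the bounded label noise of [14, 15]. For a known code, the contrast between $d$ and $\lceil d/2\rceil$ is the classical one between detecting and correcting errors, and $\kappa$ resembles Forney's trade-off between erasures and errors [16]. We borrow direct products of relations from Fagin [17], local consistency relaxations from Sherali and Adams [18], and two-point bounds and tests between convex sets from Le Cam and Birgé [19, 20]. To our knowledge, Theorem 2 and the sharp factor two are new.

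## 8 CONCLUSION

For FDs under semi-random cell errors, we have shown the following. (1) One max-flow quantity bounds the best achievable accuracy from both sides, under the conditions of Theorems 1 and 3. (2) A single linear program achieves the upper bound for all models without master data. (3) The resulting doubling of the noise is unavoidable in the presence of outliers. (4) Minimizing the number of changes can be far from statistically optimal.

The results are theoretical, and we have not evaluated PairCR experimentally. It remains open whether the sample size of Theorem 4 is attainable in polynomial time, and whether the factor two is optimal without outliers.

## A PROOF OF THEOREM 1

We may assume $\kappa(\tau)>0$.

*(1) Master data.* Let $\mathcal B\neq\emptyset$ be the family of critical sets that avoid $L$. For $z\in\{0,1\}^{\mathcal B}$ define a feature vector $x_z$ by
$$x_z[A]=(z_B)_{B\in\mathcal B:\ A\notin\mathrm{cl}(R\setminus B)}\qquad(A\ne L).$$
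The features on which $x_z$ and $x_{z'}$ agree are those in the closed set $\bigcap_{B:z_B\ne z'_B}\mathrm{cl}(R\setminus B)$. As $L$ is in no FD, the relation $\{(x_z,y): z\in\{0,1\}^{\mathcal B},\ y\in\{0,1\}\}$ satisfies $\Sigma$.

Each $B\in\mathcal B$ is critical, so the features in $F$ determine $z$. Write $z\oplus B$ for $z$ with coordinate $B$ flipped. Then $\mathrm{diff}(x_z,x_{z\oplus B})\subseteq B$.

*(2) Distributions.* Let $\varphi$ be one half of a maximum $\tau$-flow. Put $v=\kappa(\tau)/2$, $a=\tau/2\ge v$ and $g=1-2a+3v/2\ge1/2$. The two distributions are uniform within each of three groups, with these masses:

| | $z$ even, label 0 | $z$ odd, label 0 | $z$ odd, label 1 |
|---|---|---|---|
| $P_0$ | $g$ | $a-v$ | $a-v/2$ |
| $P_1$ | $g-v$ | $a$ | $a-v/2$ |

*(3) Adversaries.* If $\varphi(X,Y)>0$, then $X\cup Y\in\mathcal B$. For even $z$, let $h(z,X,Y)$ be the tuple with label 0 that equals $x_{z\oplus(X\cup Y)}$ on $Y$ and $x_z$ elsewhere. It differs from $x_z$ only within $Y$, and from $x_{z\oplus(X\cup Y)}$ only within $X$.

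- Under $P_0$, take a row with even $z$, label 0 and exposed set $Y$. For each $X$, output $h(z,X,Y)$ with probability $\varphi(X,Y)/(g\mu(Y))$.
- Under $P_1$, take a row with odd $z'$, label 0 and exposed set $X$. For each $Y$, output $h(z'\oplus(X\cup Y),X,Y)$ with probability $\varphi(X,Y)/(a\mu(X))$.

By the flow constraints, these probabilities sum to at most one. In all other cases the row is unchanged.

Under both distributions, each triple $(z,X,Y)$ is used with probability $\varphi(X,Y)/2^{|\mathcal B|-1}$. The remaining rows are uniform in the three groups, with masses $g-v$, $a-v$ and $a-v/2$. So the dirty tables have the same law.

*(4) Excess error.* The Bayes errors are $a-v$ and $a-v/2$. A classifier that predicts 1 on a fraction $p$ of the odd vectors has excess error at least $(1-p)v/2$ under $P_0$ and at least $pv/2$ under $P_1$. The average is at least $v/4=\kappa(\tau)/8$. □

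## B PROOF OF THEOREM 2

Write $t\equiv s$ for $t[F]=s[F]$. Let $\omega=(t,E,q,s,G)$ and $\Delta=\mathbb E[\ell(s)\mathbf 1\{t\not\equiv s\}]$. The first inequality holds since $\ell(s)-\ell(t)\le\ell(s)\mathbf 1\{t\not\equiv s\}$.

*(1) Resampling around $t$.* For each pair $q,q^*$, take the coupling given by the pairwise consistency of $J'$. Extend it to a coupling $\Gamma_{qq^*}$ of $J'(s,G\mid q)$ and $J'(s^*,G^*\mid q^*)$, by drawing $G$ and $G^*$ from their conditional laws.

Given $\omega$, draw $(E^*,q^*)$ from $J(\cdot\mid t)$. Then draw $(s^*,G^*)$ from $\Gamma_{qq^*}$ conditioned on $(s,G)$. Put $\omega^*=(t,E^*,q^*,s^*,G^*)$. The joint mass function is
$$P(t)\,J(E,q\mid t)\,J(E^*,q^*\mid t)\,\Gamma_{qq^*}\big((s,G),(s^*,G^*)\big).$$
Summing over $(s,G)$ turns the last factor into $J'(s^*,G^*\mid q^*)$. Summing next over $q$ turns the second factor into $\mu(E)$. The same can be done with starred and unstarred variables exchanged. Therefore:

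- **(F1)** $\omega^*$ has the law of $\omega$; $E$ is independent of $\omega^*$; $E^*$ is independent of $\omega$; and $\{s,s^*\}\models\Sigma$.

*(2) Resampling around $s$.* Exchanging the roles of $J$ and $J'$ gives $\omega^\circ=(t^\circ,E^\circ,q^\circ,s,G^\circ)$ such that:

- **(F2)** $\omega^\circ$ has the law of $\omega$; $G$ is independent of $\omega^\circ$; $G^\circ$ is independent of $\omega$; and $\{t,t^\circ\}\models\Sigma$.

Draw $\omega^*$ and $\omega^\circ$ independently given $\omega$. Then the law of $G^\circ$ given $(\omega,\omega^*)$ is still $\mu$, so:

- **(F3)** $G^\circ$ is independent of $(\omega,\omega^*)$.

Let $\mathcal O$ be the event that $\mathrm{diff}(t,q)\subseteq E$ and $\mathrm{diff}(s,q)\subseteq G$, and that the corresponding inclusions hold in $\omega^*$ and $\omega^\circ$. Then $\Pr[\neg\mathcal O]\le3(\zeta+\zeta')$.

*(3) A pointwise bound.* Order the attributes. For $u\not\equiv u'$, let $A(u,u')$ be the first attribute of $F$ on which they differ. Define
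$$T_1=\ell(s)\mathbf 1\{\mathcal O,\ s^*\not\equiv s\},\qquad T_2=\ell(s^*)\mathbf 1\{\mathcal O,\ t^\circ\not\equiv t\},$$
$$T_3=\ell(s^*)\mathbf 1\{t\not\equiv s^*,\ A(t,s^*)\in E\},\qquad T_4=\ell(s)\mathbf 1\{t^\circ\not\equiv s,\ A(t^\circ,s)\in G\}.$$
We claim that
$$\ell(s)\mathbf 1\{t\not\equiv s\}\le\mathbf 1\{\neg\mathcal O\}+T_1+T_2+T_3+T_4 .$$
Assume $\mathcal O$ and $t\not\equiv s$. If $s^*\not\equiv s$, then $T_1=\ell(s)$. If $s^*\equiv s$ and $t^\circ\not\equiv t$, then $T_2=\ell(s)$. Otherwise $\ell(s^*)=\ell(s)$ and $A(t,s^*)=A(t^\circ,s)=A(t,s)$. This attribute lies in $\mathrm{diff}(t,s)\subseteq E\cup G$, so $T_3$ or $T_4$ equals $\ell(s)$. The claim follows.

*(4) The terms $T_3$ and $T_4$.* Condition on $\omega^*$. By (F1), the attribute $A(t,s^*)$ lies in $E$ with probability at most $\eta$. As $\omega^*$ has the law of $\omega$, we get $\mathbb ET_3\le\eta\Delta$. Likewise (F2) gives $\mathbb ET_4\le\eta\Delta$.

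*(5) The term $T_1$.* On $\mathcal O$ we have $\mathrm{diff}(s,s^*)\subseteq G\cup E\cup E^*\cup G^*$. By $(\ast)$, this union is critical whenever $T_1>0$. Put
$$\varphi(X,Y)=\mathbb E\big[T_1\mathbf 1\{G\cup E^*=X,\ E\cup G^*=Y\}\big].$$
The variables $s,G,E^*$ are mutually independent, so $\sum_Y\varphi(X,Y)\le P'\ell\cdot\mu^+(X)$. The sets $E,G^*$ are independent, so $\sum_X\varphi(X,Y)\le\mu^+(Y)$. Thus $\varphi$ is a $(P'\ell)$-flow for $\mu^+$, and $\mathbb ET_1\le\kappa^+(P'\ell)$.

*(6) The term $T_2$.* If $T_2>0$, then $E\cup G\cup G^\circ\cup E^\circ$ contains $\mathrm{diff}(t,t^\circ)$ and is critical. Put
$$\varphi(X,Y)=\mathbb E\big[T_2\mathbf 1\{E\cup G^\circ=X,\ G\cup E^\circ=Y\}\big].$$
By (F1) and (F3), the variables $s^*,E,G^\circ$ are mutually independent. By (F2), $G$ and $E^\circ$ are independent. As in (5), $\mathbb ET_2\le\kappa^+(P'\ell)$.

Together these give $\Delta\le3(\zeta+\zeta')+2\kappa^+(P'\ell)+2\eta\Delta$, which is the stated bound.

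*(7) Common master data.* Now $\{t,s\}\models\Sigma$ always. Outside an event of probability at most $\zeta+\zeta'$, the relation $t\not\equiv s$ implies that $G\cup E$ is critical. On pairs with critical union, $\varphi(X,Y)=\mathbb E[\ell(s)\mathbf 1\{G=X,E=Y\}]$ is a $(P'\ell)$-flow for $\mu$. Hence $\Delta\le\kappa(P'\ell)+\zeta+\zeta'$. □

## C PROOF OF THEOREM 3

Put $\zeta=\xi+\varepsilon$. Feasible solutions of the program correspond to the pairwise consistent explanations of $\hat Q$ whose clean marginal is supported in $V$. One always exists: take a constant $s$, and $G$ independent of $q$.

*(1) The true explanation.* The law $P\otimes\mu$ has at most $2^mN$ atoms. Apply Hoeffding's inequality to every set of atoms. Except with probability $2^{2^mN}e^{-2n\varepsilon^2}\le\delta$, the empirical law of the pairs $(t_i,E_i)$ is within total variation distance $\varepsilon$ of $P\otimes\mu$. Fix such a sample and any output of the adversary.

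Couple $(t,E)\sim P\otimes\mu$ with a uniform index $i$ so that $(t,E)=(t_i,E_i)$ except with probability $\varepsilon$. The law $J$ of $(t,E,q_i)$ explains $\hat Q$. It has clean marginal $P$ and defect at most $\zeta$, and it is pairwise consistent.

*(2) The optimum.* If $t\notin V$, then some value $t[A]$ does not occur in column $A$ of $\mathcal D$. Whenever $A\notin E$, the triple counts towards the defect. Hence $(1-\eta)\Pr[t\notin V]\le\zeta$, and $\Pr[t\notin V]\le2\zeta$.

If $V$ contains a tuple $t_0$ of the support of $P$, replace every $t\notin V$ by $t_0$. This preserves independence and consistency, and gives a feasible solution of defect at most $3\zeta$. Otherwise $\zeta\ge1/2$, and every solution has defect at most $3\zeta$. In both cases the optimum $\hat J$ has defect at most $3\zeta$.

*(3) Parts (a) and (c).* Theorem 2, applied to $J$ and $\hat J$ in both orders, gives (a). With the constant loss $1$ it gives $\Pr[s[F]\ne t[F]]\le b(1)$. Since $t=t_i$ except with probability $\varepsilon$, (c) follows.

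*(4) Part (b).* Let $\ell^*$ and $\hat\ell$ minimize the risk under $P$ and $\hat P$, respectively. Then
$$P\hat\ell-P\ell^*\le(P\hat\ell-\hat P\hat\ell)+(\hat P\ell^*-P\ell^*)\le2b(1).$$
Now suppose $P\ell^*\le\tau$ and $b(\tau)\le\tau/2$. As $b(x)/x$ is nonincreasing, $b(x)\le x/2$ for all $x\ge\tau$. If $\hat P\ell^*>\tau$, then (a) gives $\hat P\ell^*\le\tau+\hat P\ell^*/2$. So $\hat P\hat\ell\le\hat P\ell^*\le2\tau$ in all cases. The same argument gives $P\hat\ell\le4\tau$. The two differences above therefore sum to at most $b(4\tau)+b(2\tau)\le6b(\tau)$.

*(5) Master data.* Here $J$ is itself feasible, so both defects are at most $\zeta$. Use the last statement of Theorem 2 in (3), and repeat (4). □

## D PROOF OF THEOREM 4

Put $\zeta=\xi+\varepsilon$.

*(1) Tests.* Take $\ell\in\mathcal H$, $C\in\mathcal C$ and an integer $0\le j<\lceil1/\varepsilon\rceil$. The corresponding *slice* $S$ is the set of distributions $P'$ on $C$ with $P'\ell\in[j\varepsilon,(j+1)\varepsilon]$. Let $\mathcal Q(S)$ be the set of distributions that have an explanation of defect zero with clean marginal in $S$. It is a linear image of a polytope, so it is convex and compact.

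Consider an ordered pair $S,S'$ of nonempty slices for the same $\ell$. By the minimax theorem, there is a function $T$ from tuples to $[0,1]$ with
$$\min_{Q'\in\mathcal Q(S')}Q'T-\max_{Q\in\mathcal Q(S)}QT=\min_{Q\in\mathcal Q(S),\,Q'\in\mathcal Q(S')}\mathrm{TV}(Q,Q').\tag{1}$$
Fix one such test per pair. There are at most $|\mathcal H||\mathcal C|^2\lceil1/\varepsilon\rceil^2$ tests.

*(2) The estimator.* For $(t,E)\sim P'\otimes\mu$, let
$$T^{\max}(P')=\mathbb E\max\{T(q):\mathrm{diff}(t,q)\subseteq E\},$$
and define $T^{\min}(P')$ likewise. These are the extreme values of $QT$ over the distributions $Q$ that $P'$ explains with defect zero.

The *violation* of $P'$ is the maximum, over all tests, of $\hat QT-T^{\max}(P')$ and $T^{\min}(P')-\hat QT$. Let $\hat P$ minimize the violation among the distributions supported on a member of $\mathcal C$.

For each row that is not an outlier, $T(q_i)$ lies between the minimum and the maximum determined by $(t_i,E_i)$. By Hoeffding's inequality and a union bound, $P$ has violation at most $\zeta$ with probability at least $1-\delta$. Then so does $\hat P$.

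*(3) Accuracy.* Fix $\ell\in\mathcal H$, slices $S\ni P$ and $S'\ni\hat P$ for $\ell$, and their test $T$. The left side of (1) is at most $T^{\min}(\hat P)-T^{\max}(P)\le2\zeta$. So some $P_1\in S$ and $P_2\in S'$ explain, with defect zero, distributions $Q_1$ and $Q_2$ at distance at most $2\zeta$.

Compose the second explanation with an optimal coupling of $Q_2$ and $Q_1$. The result explains $Q_1$, with clean marginal $P_2$ and defect at most $2\zeta$. Let $x=\max\{P\ell,\hat P\ell\}$. By Theorem 2,
$$|P\ell-\hat P\ell|\le2\varepsilon+\frac{2\kappa^+(x+\varepsilon)+6\zeta}{1-2\eta}\le b(x),$$
where we used $\kappa^+(x+\varepsilon)\le\kappa^+(x)+\varepsilon$. This is (a), and (b) follows as in Appendix C. □

## E PROOF OF THEOREM 5

We use the existence of designs [21, 22]: for every $k$ there are arbitrarily large $r$ and families $\mathcal B$ of $2k$-subsets of $[r]$, called blocks, such that each $k$-subset of $[r]$ lies in exactly one block.

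*(1) Parameters.* Choose $\beta>1$ with $c\beta<2$. By Chebyshev's inequality we can fix $k$ so that, for all $r\ge2k$,
$$\Pr[\mathrm{Bin}(r,\beta k/r)<k]\le\delta/4,\qquad\Pr[\mathrm{Bin}(r,c\beta k/r)\ge2k]\le\delta/4.$$
Take a design with $r$ large, and put $\eta=\beta k/r$.

*(2) Schema.* Let $R=[r]\cup\{L\}$. Let $\Sigma$ contain $X\cup\{L\}\to[r]$ for every $X\subseteq[r]$ such that $[r]\setminus X$ contains no union of two distinct blocks. Every critical subset of $[r]$ then contains such a union.

*(3) Part (a).* Call $X\subseteq[r]$ *large* if $|X|\ge2k$, or if $X$ contains more than $2k-j$ points of $B\cup B'$ for some distinct blocks with $|B\cap B'|=j\ge1$.

If $X\cup Y$ is critical, it contains some $B\cup B'$, of size $4k-j$ with $j=|B\cap B'|$. One of $X,Y$ contains at least $2k-j/2$ of these points, and is thus large. Hence $\kappa(1)\le2\Pr[X\text{ is large}]$, where $X$ is drawn at rate $c\eta\le2k/r$.

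Distinct blocks share fewer than $k$ points. For $1\le j<k$, at most $r^k\binom{2k}{j}r^{k-j}$ pairs of blocks share exactly $j$ points, because $k$ points determine a block. For each such pair, $X$ contains more than $2k-j$ points of the union with probability at most $2^{4k}(2k/r)^{2k-j+1}$. The sum over all pairs is $O_k(1/r)$, which is at most $\delta/4$ for large $r$. With (1), this gives $\kappa(1)\le\delta$.

*(4) Part (b).* For $z\in\{0,1\}^{\mathcal B}$ let $x_z[A]=(z_B)_{B\ni A}$. Under $P_y$, $y\in\{0,1\}$, the vector $z$ is uniform and the label is $y+\sum_Bz_B \bmod 2$. Two distinct tuples with the same label differ in at least two coordinates of $z$, hence on a union of two blocks. So both distributions are consistent. The features determine $z$, so both have Bayes error $0$. The errors of any classifier under $P_0$ and $P_1$ sum to one.

If $|E|\ge k$, the adversary picks a uniform $k$-subset $X$ of $E$. Otherwise it spends an outlier and picks a uniform $k$-subset $X$ of $[r]$. Thus $X$ is uniform and independent of the tuple. Let $B$ be the block containing $X$. The adversary keeps the label, and outputs $x_{z\oplus B}$ on $X$ and $x_z$ elsewhere.

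The map $(z,X)\mapsto(z\oplus B,\,B\setminus X)$ is an involution. It flips the parity of $z$ and preserves the output features. So, given the label, a dirty row has the same law under $P_0$ and $P_1$. The adversary needs more than $\delta n$ outliers with probability $o(1)$, and in that case it changes nothing. The laws of the two dirty tables are thus at distance $o(1)$, which proves (b). □

## F PROOF OF THEOREM 6

Let $\psi(x)=\max_{1\le j\le d}\min\{x\eta^j,\eta^{d-j}\}$. Then $\psi(0)=0$ and $\psi(x+y)\le\psi(x)+\eta y$.

*(1) Upper bound.* We have $\mu^+(X)\le2^m\eta^{|X|}$. A flow uses at most $4^m$ pairs, each with $|X|+|Y|\ge d$. Hence $\kappa^+(x)\le8^m(\eta^d+\psi(x))$. For $\eta\le1/4$ this gives $b(x)\le C(\eta^d+\varepsilon+\psi(x))$, where $C=4\cdot8^m$.

Let $\eta\le1/(4C)$ and $\tau'=\tau+4C(\eta^d+\varepsilon)$. Then
$$b(\tau')\le\tau'/4+C\eta\tau'\le\tau'/2,\qquad b(\tau')\le C\big(2\eta^d+2\varepsilon+\psi(\tau)\big).$$
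Apply Theorem 3(b) at level $\tau'$, and let $\varepsilon,\delta\to0$ as $n\to\infty$.

*(2) Lower bound.* Let $B\subseteq R_0$ be critical with $|B|=d$. For $X\subseteq B$ of size $j$, the single pair $(X,B\setminus X)$ carries flow at least $2^{-m}\min\{\tau\eta^j,\eta^{d-j}\}$. By Theorem 1, $e(\tau)\ge2^{-m}\psi(\tau)/8$.

For the term $\eta^d$, take feature vectors $u_0,u_1,w$ that agree on the features in $\mathrm{cl}(R\setminus B)$ and are pairwise distinct on every other feature. With arbitrary labels they satisfy $\Sigma$. They differ only within $B$, and they differ on $F$. Put $p=\eta^d/2$.

For $y\in\{0,1\}$, let $P_y$ give mass $p$ to $(w,y)$, mass $1/2-p$ to $(u_y,y)$, and mass $1/2$ to $(u_{1-y},1-y)$. The adversary rewrites $u_{1-y}$ to $w$ whenever $B\subseteq E$. For both values of $y$, the dirty law gives mass $p$ to each of $(w,0),(w,1)$ and mass $1/2-p$ to each of $(u_0,0),(u_1,1)$. Both Bayes errors are $0$, while the two errors of any classifier sum to at least $p$. So $e(\tau)\ge\eta^d/4$. In both lower bounds, the two distributions have common master data.

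*(3) No cleaning.* With probability $1-o(1)$, $\hat Q$ is within total variation distance $m\eta+o(1)$ of $P$. So the excess risk is at most $2m\eta+o(1)$.

Conversely, give $(u_0,0)$ mass $1-\eta/4$ and $(w,0)$ mass $\eta/4$. Pick $A\in B\cap F$, which exists since $B$ is critical. The adversary writes a fixed fresh value into cell $A$ of $u_0$ whenever it may. Consider the class with two classifiers: one predicts 1 only on the fresh value, and the other only on $w$. Their risks are $0$ and $\eta/4$. Their risks on dirty data tend to $\eta(1-\eta/4)$ and $\eta/4$. So the second is selected with probability $1-o(1)$. □

## G PROOF OF THEOREM 7

Each $A_i$ determines $A_d$, so $R_0$ is its own only critical subset and the distance is $d$.

*(1) Instance.* Write tuples as $(A_1,\dots,A_{d-1};A_d;L)$. Let $P_0$ give mass $1-\eta/8$ to $u=(0,\dots,0;0;0)$, and mass $\eta/16$ to each of the minority tuples $(1,\dots,1;1;0)$ and $(2,\dots,2;2;1)$. Obtain $P_1$ by exchanging the $A_d$-values of the minority tuples. Both distributions are consistent and have Bayes error $0$.

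Suppose that a row equals $u$ and exactly one attribute $A_i$ with $i<d$ is exposed. The adversary sets that cell to a uniform $j\in\{1,2\}$, producing a tuple $w_{ij}$. It changes nothing else.

Each $w_{ij}$ has probability $(1-\eta/8)\eta(1-\eta)^{d-2}/2\ge\eta/4$. Let $n'$ be the number of minority rows, which has mean $\eta n/8$. With probability $1-o(1)$, every $w_{ij}$ occurs more than $n'$ times. Assume this event.

*(2) Minimum repairs.* Setting $A_d=0$ in the minority rows is an update repair of cost $n'$. Deleting those rows is a subset repair of cost $n'$. Any repair of cost at most $n'$ leaves a copy of every $w_{ij}$ intact.

In an update repair of such cost, each minority row must therefore either take $A_d=0$ or change all of its $d-1\ge2$ other features. In a subset repair of such cost, each minority row must be deleted. So the two repairs above are the unique minimum ones.

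*(3) Error.* Couple the samples from $P_0$ and $P_1$ so that they differ only in the $A_d$-values of minority rows. With probability $1-o(1)$ their minimum repairs coincide. The labels of the values $A_d=1$ and $A_d=2$ are reversed between $P_0$ and $P_1$, so the two errors of any classifier sum to at least $\eta/8$. One of the two expected errors is thus at least $\eta/16-o(1)$. □
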